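# Taxonomy-Monotone Scores Can Raise the Size of Linear Knowledge Graph Embeddings from Constant to $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge graph embedding respects a taxonomy if it never gives a subclass a higher probability than a superclass. SimplE⁺ provides this guarantee, and we ask how cheaply any linear model can provide it. For every fixed $K\ge4$ we construct knowledge graphs with $n$ individuals and $O(n^2)$ classes that SimplE represents with non-negative entity embeddings of size $K+2$. Any model whose logits are linear in the entity embedding or in the class embedding needs size $\Omega\big((n/\log n)^{1-2/(K-1)}\big)$ to represent these graphs and respect all their subclass inclusions, even on the known entities alone. A variant with $O(n^3)$ classes and a smaller exponent survives constant-factor violations in the logits. Conversely, every class-membership graph of sign-rank at most $K$ has a SimplE model of size $O(n^{1-1/(K-1)}\log n)$ that respects all inclusions on the cone generated by its entity embeddings. For class-membership graphs, the worst-case exponent is therefore $1-\Theta(1/K)$.

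---

A knowledge graph (KG) records facts as (head, relation, tail) triples. Embedding models give each entity and each relation a vector, and compute the probability of a triple from these vectors. The vectors are meant to be much shorter than the number of entities.

Many KGs come with a taxonomy of classes. If every dog is a mammal, then a model should not say that Rex is a dog with probability 0.9 and a mammal with probability 0.6. Fatemi, Ravanbakhsh, and Poole (2019) introduced SimplE⁺ to exclude such predictions. It keeps entity embeddings non-negative and orders relation embeddings coordinate by coordinate. They prove that non-negativity preserves full expressivity and that the ordering guarantees subsumption. In their experiments, non-negativity costs almost no accuracy.

These results leave open how much larger an embedding must become once the guarantee is imposed. One might hope that a better mechanism would make it nearly free, since a correct model already gets every consequence of the taxonomy right.

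We show that no mechanism achieves this in a linear model. For every $\varepsilon>0$ there are KGs on $n$ individuals that have embeddings of size depending only on $\varepsilon$, but that need size $\Omega(n^{1-\varepsilon})$ when probabilities must respect all subclass inclusions. No function of the unconstrained size therefore bounds the constrained size. We also give an upper bound for class-membership graphs, which shows that our trade-off between $\varepsilon$ and the unconstrained size is optimal up to a constant factor.

## Factorization and Subsumption

**Class worlds:** Let $X$ be a set of $n\ge2$ individuals and let $\mathcal C$ be a non-empty family of distinct subsets of $X$, called classes. As in Fatemi et al., each class is encoded as a relation whose tail is a special entity $\mathit{true}$. The entities are $X\cup\{\mathit{true}\}$. The triples $(x,C,\mathit{true})$ with $x\in C$ are true, and all others are false. The *taxonomy* consists of all inclusions $C\subseteq C'$ within $\mathcal C$.

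**Logit matrices:** A model assigns the probability $\sigma(F(x,C))$ to $(x,C,\mathit{true})$, where $\sigma$ is the logistic function. We call $F$ its *logit matrix*. The matrix *represents* $\mathcal C$ if $F(x,C)>0$ for $x\in C$ and $F(x,C)<0$ for $x\notin C$. The least rank of such a matrix is the *sign-rank*, $\operatorname{rank}_\pm(\mathcal C)$. When $F$ has rank $d$, we write $F(x,C)=\mathbf u_x\cdot\mathbf v_C$ with $\mathbf u_x,\mathbf v_C\in\mathbb R^d$.

**Subsumption:** We call $F$ *monotone* if
$$F(x,C)\le F(x,C')\qquad\text{for all }x\in X\text{ and all }C\subseteq C'.$$
Let $\operatorname{rank}_\subseteq(\mathcal C)$ be the least rank of a monotone matrix that represents $\mathcal C$.

Fatemi et al. require this inequality for all legal entity embeddings. They regard the version for known entities, which ComplEx-NNE+AER aims at (Ding et al. 2018), as a weaker notion. Our lower bounds use only the weaker version, so they apply to both. Throughout, constants in asymptotic notation may depend on the fixed parameter $K$.

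### SimplE

In SimplE (Kazemi and Poole 2018), a model of size $m$ gives each entity a head vector $\mathbf e^+$ and a tail vector $\mathbf e^-$, and each relation two vectors $\mathbf r^+,\mathbf r^-$, all in $\mathbb R^m$. The logit of $(h,r,t)$ is
$$\tfrac12\big(\langle\mathbf h^+,\mathbf r^+,\mathbf t^-\rangle+\langle\mathbf t^+,\mathbf r^-,\mathbf h^-\rangle\big),\qquad \langle\mathbf a,\mathbf b,\mathbf c\rangle=\sum_\ell a_\ell b_\ell c_\ell .$$
Its logit matrix has rank at most $2m$. The following converse lets us work with ranks from now on.

**Theorem 1 (Realization).** *Suppose $F$ has rank $d$ and represents $\mathcal C$. Then some SimplE model of size $d+2$ with non-negative entity embeddings has logit matrix $F$ and classifies all triples correctly. If $F$ is monotone, this model respects the taxonomy for all heads and tails in the convex cone generated by its entity embeddings.*

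**Proof.** Choose $a$ such that $\mathbf u_x+a\mathbf 1\ge0$ for all $x$. Give $x$ the head vector $(\mathbf u_x+a\mathbf 1,1,1)$ and the tail vector $(\mathbf 0,0,1)$. Give $\mathit{true}$ the head vector $(\mathbf 0,0,1)$ and the tail vector $(\mathbf 1,1,1)$. For the class $C$, set
$$\mathbf r^+=2\,(\mathbf v_C,\;1-a\,\mathbf 1\cdot\mathbf v_C,\;-1),\qquad \mathbf r^-=\mathbf 0 .$$
Then $(x,C,\mathit{true})$ has logit $F(x,C)$, and every other triple has logit $-1$.

The difference between the logits of two relations is bilinear in the head and tail embeddings. If it is non-negative on all pairs of entities, it is non-negative on all pairs from their cone. ∎

### SimplE⁺

SimplE⁺ uses non-negative entity embeddings and requires $\mathbf r\le\mathbf s$ coordinatewise whenever $s$ subsumes $r$. The standard example of Dushnik and Miller (1941) shows that this particular constraint can be expensive.

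Take $X=\{1,\dots,n\}$ with $n\ge3$, and let $\mathbf r_i$ and $\mathbf s_i$ embed the classes $\{i\}$ and $X\setminus\{i\}$. To classify individual $i$ correctly, some coordinate of $\mathbf r_i$ must exceed that of $\mathbf s_i$. No coordinate can do this for two indices $i\ne j$, because $\mathbf r_i\le\mathbf s_j$ and $\mathbf r_j\le\mathbf s_i$. Hence $2m\ge n$.

This cost is avoidable. The logits $\frac14-(x-i)^2$ and $(x-i)^2-\frac14$ for these classes form a monotone matrix of rank 3. A lower bound against every mechanism needs a different obstruction.

### Other linear models

The logit matrix of ComplEx with size $m$ has rank at most $2m$. For DistMult, RESCAL and TuckER with entity dimension $m$, it has rank at most $m$. More generally, the rank is at most $m$ whenever the logit is linear in an $m$-dimensional embedding of the individual or of the class, however that embedding is computed. A lower bound on $\operatorname{rank}_\subseteq$ applies to all these models.

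## Proposed Construction: Paraboloid Worlds

Our individuals are lattice points, and our classes are the regions below paraboloids. The construction takes two inputs:

- a set $Z\subseteq\{0,\dots,D\}^k$ of size $M\ge2$;
- a family $\mathcal A$ of subsets of $Z$, each cut out by an affine halfspace, with $\emptyset,Z\in\mathcal A$.

Put $L=12\lceil\log_2M\rceil$, $J=L+1$ and $H=8k^2JD^2$. For $0\le i\le J$, let $Q_i$ consist of the integer polynomials
$$q(z)=i\|z\|^2-b\cdot z+c,\qquad b\in[0,(6k+2)JD)^k,\quad c\in[0,4kJD^2).$$
Each satisfies $|q|\le H$ on $Z$. The set of individuals is $X=Z\times\{-H,\dots,H\}$. For $A\subseteq Z$, define
$$C(q,A)=\{(z,w)\in X: w<q(z)\}\ \cup\ \{(z,q(z)):z\in A\}.$$
The family $\mathcal C$ consists of all $C(q,A)$ where $q\in Q_0\cup\dots\cup Q_J$ and $A$ is a member of $\mathcal A$, a singleton, or the complement of a singleton.

**Lemma 1 (Small sign-rank).** *Every paraboloid world has $\operatorname{rank}_\pm(\mathcal C)\le k+3$.*

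**Proof.** For each allowed $A$ there is a function $\ell_A$ in the span of $1,z_1,\dots,z_k,\|z\|^2$ that is positive on $A$ and negative on $Z\setminus A$. For $A\in\mathcal A$, take an affine function. For $\{\tau\}$ and its complement, take $\pm(\frac12-\|z-\tau\|^2)$. Scale so that $|\ell_A|<1$ on $Z$. Since $q(z)-w$ is an integer, the function
$$q(z)+\ell_A(z)-w\tag{1}$$
is positive on $C(q,A)$ and negative elsewhere on $X$. All these functions lie in the span of $1,z_1,\dots,z_k,\|z\|^2,w$. ∎

Given a list $\mathbf v_1,\dots,\mathbf v_M\in\mathbb R^d$, call the index $j$ *exposed* if some $\mathbf u\in\mathbb R^d$ satisfies
$$|\mathbf u\cdot\mathbf v_j|>\sum_{i\ne j}|\mathbf u\cdot\mathbf v_i|.$$

**Lemma 2 (Few exposed indices).** *At most $d$ indices are exposed.*

**Proof.** Choose a witness $\mathbf u_j$ for each exposed $j$. The matrix $(\mathbf u_j\cdot\mathbf v_i)$, with $i$ and $j$ ranging over the exposed indices, is strictly diagonally dominant. It is therefore non-singular, by the Levy–Desplanques theorem. Its rank is at most $d$. ∎

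We treat exact and approximate monotonicity together. For $\kappa\ge1$, call a matrix $F$ that represents $\mathcal C$ *$\kappa$-monotone* if, whenever $C\subseteq C'$,
$$F(x,C)\le\kappa F(x,C')\ \text{ for }x\in C,\qquad |F(x,C')|\le\kappa|F(x,C)|\ \text{ for }x\notin C'.$$
For $\kappa=1$ this is monotonicity.

Write $f_{q,z}(A)=F\big((z,q(z)),\,C(q,A)\big)$. This logit is positive if $z\in A$ and negative otherwise. Call $z$ *wide for $q$* if
$$f_{q,z}(A)-f_{q,z}(A')>\frac{f_{q,z}(Z)-f_{q,z}(\emptyset)}{2\kappa}\tag{2}$$
for all $A,A'\in\mathcal A$ with $z\in A$ and $z\notin A'$. A wide point is thus classified with a large margin relative to the range of its logits.

Correct signs alone do not force any such margin. The next lemma shows that the taxonomy does. We stack paraboloids that touch at one individual. Each paraboloid on which this individual is not wide doubles a certain ratio of its logits, while low rank bounds that ratio at both ends of the stack.

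**Lemma 3 (Subsumption forces margin).** *Let $1\le\kappa\le M$. Suppose $F$ represents a paraboloid world, is $\kappa$-monotone, and has rank $d\le M/8$. Then some $q$ has at least $M/8$ wide points.*

**Proof.** Suppose every $q$ has fewer than $M/8$ wide points.

*Choosing a stack.* Choose independently and uniformly a point $\tau\in Z$, an integer vector $b\in[0,6kJD)^k$, and an integer $c\in[0,3kJD^2)$. For $0\le i\le J$, set
$$q_i(z)=i\|z-\tau\|^2-b\cdot z+c=i\|z\|^2-(b+2i\tau)\cdot z+(c+i\|\tau\|^2).$$
Then $q_i\in Q_i$, and the pair $(q_i,\tau)$ determines $(b,c)$. The ratio of $|Q_i|$ to the number of choices of $(b,c)$ is
$$\tfrac43\big(1+\tfrac1{3k}\big)^k\le\tfrac43e^{1/3}<2 .$$
So if at most $a$ points of $Z$ are marked for each $q\in Q_i$, then $\tau$ is marked for $q_i$ with probability at most $2a/M$.

In particular, $\tau$ is wide for $q_i$ with probability less than $1/4$. By Markov's inequality, condition (a) below fails with probability less than $1/2$. By Lemma 2, conditions (b) and (c) each fail with probability at most $2d/M\le1/4$. We can therefore fix a stack satisfying all three:

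- **(a)** For more than $L/2$ of the indices $i\in\{1,\dots,L\}$, the point $\tau$ is not wide for $q_i$.
- **(b)** $\tau$ is not exposed in the list $(\mathbf v_{C(q_J,\{z\})})_{z\in Z}$.
- **(c)** $\tau$ is not exposed in the list $(\mathbf v_{C(q_0,Z\setminus\{z\})})_{z\in Z}$.

*Inclusions in the stack.* Let $j<i$. Then $q_j(\tau)=q_i(\tau)$, and $q_j(z)<q_i(z)$ for $z\ne\tau$. Hence
$$C(q_j,Z)\subseteq C(q_i,A)\ \text{ if }\tau\in A,\qquad C(q_j,A')\subseteq C(q_i,\emptyset)\ \text{ if }\tau\notin A'.$$
Write $f_i=f_{q_i,\tau}$. All the $f_i$ are logits of the same individual, $(\tau,q_0(\tau))$. Define the positive numbers
$$\alpha_i=\max_{0\le j\le i}f_j(Z),\qquad \beta_i=\max_{i\le j\le J}|f_j(\emptyset)|.$$
For all allowed sets $A$ and $A'$, the inclusions and $\kappa$-monotonicity give
$$\begin{aligned}\alpha_{i-1}&\le\kappa f_i(A)&&\text{if }\tau\in A,\ 1\le i\le J,\\ \beta_{i+1}&\le\kappa|f_i(A')|&&\text{if }\tau\notin A',\ 0\le i\le L.\end{aligned}\tag{3}$$
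Set $\rho_i=\alpha_i/\beta_{i+1}$ for $0\le i\le L$. Since $\alpha_i$ is non-decreasing and $\beta_i$ is non-increasing, $\rho_i$ is non-decreasing.

*The ratio grows.* Suppose $1\le i\le L$ and $\tau$ is not wide for $q_i$. Take $A,A'$ that violate (2). By (3),
$$\alpha_{i-1}+\beta_{i+1}\le\kappa\big(f_i(A)-f_i(A')\big)\le\tfrac12\big(f_i(Z)-f_i(\emptyset)\big)\le\tfrac12(\alpha_i+\beta_i).$$
So $\alpha_i\ge2\alpha_{i-1}$ or $\beta_i\ge2\beta_{i+1}$. In either case $\rho_i\ge2\rho_{i-1}$. Condition (a) now gives
$$\rho_L/\rho_0>2^{L/2}\ge M^6.\tag{4}$$

*The ratio is bounded.* For $z\ne\tau$, the inclusions $C(q_J,\emptyset)\subseteq C(q_J,\{z\})$ and $C(q_0,Z\setminus\{z\})\subseteq C(q_0,Z)$ give
$$|f_J(\{z\})|\le\kappa\beta_J,\qquad 0<f_0(Z\setminus\{z\})\le\kappa\alpha_0 .$$
Combining these with (3), (b) and (c), we obtain
$$\alpha_L\le\kappa f_J(\{\tau\})\le\kappa\sum_{z\ne\tau}|f_J(\{z\})|\le\kappa^2M\beta_J,$$
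$$\beta_1\le\kappa|f_0(Z\setminus\{\tau\})|\le\kappa\sum_{z\ne\tau}f_0(Z\setminus\{z\})\le\kappa^2M\alpha_0 .$$
Thus $\rho_L/\rho_0\le\kappa^4M^2\le M^6$, which contradicts (4). ∎

### Exact Monotonicity

When $\mathcal A$ is a chain, a low-rank monotone matrix has few wide points. This gives the main result.

**Theorem 2 (Lower bound).** *Fix $K\ge4$ and put $k=K-3$. For every integer $N\ge2$ there is a class world with $n=\Theta(N^{k+2}\log N)$ individuals and $O(n^2)$ classes such that*
$$\operatorname{rank}_\pm(\mathcal C)\le K,\qquad N^k/8\ \le\ \operatorname{rank}_\subseteq(\mathcal C)\ \le\ N^k+1 .$$
*In particular, $\operatorname{rank}_\subseteq(\mathcal C)=\Theta\big((n/\log n)^{1-2/(K-1)}\big)$.*

**Proof.** Take $Z=\{0,\dots,N-1\}^k$, so that $D=N-1$ and $M=N^k$. List its points as $z^{(1)},\dots,z^{(M)}$ in increasing order of $\sum_j z_jN^{j-1}$. Let $\mathcal A$ consist of the prefixes $\emptyset=A_0\subset A_1\subset\dots\subset A_M=Z$ of this list, which are cut out by halfspaces.

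The paraboloid world has $n=M(2H+1)=\Theta(N^{k+2}\log N)$ individuals. Its number of classes is at most
$$(3M+1)\sum_i|Q_i|=O(N^{2k+2}\log^{k+2}N)=O(n^2).$$
Lemma 1 bounds its sign-rank by $K$.

Let $F$ be a monotone representing matrix of rank $d$. Fix $q$ and consider the increments
$$\boldsymbol\delta_i=\mathbf v_{C(q,A_i)}-\mathbf v_{C(q,A_{i-1})},\qquad 1\le i\le M.$$
Let $z=z^{(j)}$ be wide for $q$ with $\kappa=1$, and let $\mathbf u=\mathbf u_{(z,q(z))}$. The numbers $\mathbf u\cdot\boldsymbol\delta_i$ are non-negative and sum to $f_{q,z}(Z)-f_{q,z}(\emptyset)$. By (2) with $A=A_j$ and $A'=A_{j-1}$, the $j$-th number exceeds half of this sum. Hence $j$ is exposed among the increments.

By Lemma 2, every $q$ has at most $d$ wide points. If $d<M/8$, this contradicts Lemma 3. So $d\ge M/8$.

For the upper bound, take
$$F((z,w),C)=|\{w':(z,w')\in C\}|-H-w-\tfrac12 .\tag{5}$$
Each class meets each vertical line in an initial segment, so this matrix represents $\mathcal C$. It is monotone. Each of its columns is a function of $z$ minus $w$, so its rank is at most $M+1$. ∎

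Already for $K=4$, Theorems 1 and 2 give worlds that SimplE represents with size 6, but on which every monotone linear model needs size $\Omega((n/\log n)^{1/3})$. Any fixed $K\ge4$ with $K>1+2/\varepsilon$ gives the bound $\Omega(n^{1-\varepsilon})$.

Linearity is essential. Rounding (1) down to an integer and adding $\frac12$ produces exactly (5). A non-linear output layer can therefore respect these taxonomies at constant size.

### Effect of Relaxing the Constraint

Models trained with soft constraints satisfy the inequalities only approximately. One could also weaken the SimplE⁺ constraint to $\mathbf s\ge\lambda\mathbf r$, with a separate multiplier $\lambda\in[1/\kappa,\kappa]$ for each inclusion. A correct model of that kind has a $\kappa$-monotone logit matrix.

The proof of Theorem 2 needs non-negative increments, so it does not cover these models. We replace the chain by a larger family of halfspaces and bound the number of wide points spectrally.

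We use the large sieve inequality (Montgomery and Vaughan 1973): if real numbers $\theta_j$ are pairwise at distance at least $\delta$ modulo 1, then the matrix $(e^{2\pi\mathrm i\theta_jy})$, with columns $y=0,\dots,N-1$, has squared operator norm at most $N+1/\delta$.

**Theorem 3 (Robustness).** *Fix $K\ge5$. For arbitrarily large $n$ there is a class world with $n$ individuals, $O(n^3)$ classes and sign-rank at most $K$, such that for every $\kappa\ge1$, every $\kappa$-monotone representing matrix has rank*
$$\Omega\Big(\kappa^{-(2K-4)}\,(n/\log n)^{1-6/(K+2)}\Big).$$

**Proof.** Put $s=K-4$, take an integer $N\ge2$, and let $G=\{0,\dots,N-1\}^s$. Let $Z=\{0,\dots,N^2-1\}\times G$, and let $\mathcal A$ consist of the sets
$$A_{y,c}=\{(a,\xi)\in Z:\ a+\xi\cdot y>c\},\qquad y\in G,\ c\in\mathbb Z .$$
Here $k=s+1$, $D=N^2-1$ and $M=N^{s+2}$. The paraboloid world has sign-rank at most $K$ and $n=\Theta(N^{s+6}\log N)$ individuals. Since $|\mathcal A|=O(M)$, it has $O(N^{3s+8}\log^{s+3}N)=O(n^3)$ classes. It suffices to show that a $\kappa$-monotone representing matrix $F$ has rank $d=\Omega(N^s/\kappa^{2s+4})$.

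*A test function.* The function $S(u)=\big(\sin(\pi u/2)/(\pi u/2)\big)^4$ has Fourier transform supported in $[-1,1]$, where the transform uses the kernel $e^{-2\pi\mathrm i u\theta}$. The same holds for $uS(u)$. Let $\phi:\mathbb Z\to\mathbb R$ be the multiple of $vS(v/N)$ with $\sum_{v>0}\phi(v)=1$. Then $\phi$ is odd, and it is non-negative for $v>0$.

We have $\sum_{v>0}vS(v/N)=\Theta(N^2)$ and $\sum_vv^2S(v/N)=O(N^3)$, so $\sum_v|v\phi(v)|=O(N)$. By Poisson summation, $\hat\phi(\theta)=0$ for $1/N<|\theta|\le1/2$.

Fix a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$. For $T\ge2$, put $\Lambda(v)=\chi(v/(TN))/(TN)$. Poisson summation gives $\hat\Lambda(\theta)=1$ for $|\theta|\le1/(TN)$. Also,
$$\sum_v|\Lambda(v+1)-\Lambda(v)|\le\|\chi'\|_1/(TN).$$
Because $\phi$ sums to zero, $(\phi*\Lambda)(v)=\sum_u\phi(u)\big(\Lambda(v-u)-\Lambda(v)\big)$. Consequently, for an absolute constant $\gamma\ge1$,
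$$\|\phi*\Lambda\|_1\le\gamma/T,\qquad\sum_{|v|>N^2}|\phi(v)|\le\gamma/N.\tag{6}$$

Set $\epsilon=1/(2\kappa^2)$, $T=6\gamma/\epsilon$ and $\psi=\phi-\phi*\Lambda$. Then $|\hat\psi|\le\|\psi\|_1\le3$. On $[-\frac12,\frac12]$, the function $\hat\psi$ vanishes unless $1/(TN)\le|\theta|\le1/N$.

*A norm bound.* Define an operator $\Psi:\ell_2(G\times\mathbb Z)\to\ell_2(\mathbb Z\times G)$ by
$$(\Psi g)(a,\xi)=\sum_{y,c}\psi(a+\xi\cdot y-c)\,g(y,c).$$
After taking Fourier transforms in $a$ and $c$, it acts at frequency $\theta$ as $\hat\psi(\theta)E_\theta^{\otimes s}$, where $E_\theta=(e^{2\pi\mathrm i\theta jl})_{0\le j,l<N}$. If $\hat\psi(\theta)\ne0$, then the numbers $0,\theta,\dots,(N-1)\theta$ are $|\theta|$-separated modulo 1. The large sieve gives $\|E_\theta\|^2\le N+TN$. By Parseval's identity,
$$\|\Psi\|^2\le9(2TN)^s.\tag{7}$$

*Wide points.* If $N<T$, the desired bound follows from $d\ge1$. It is also immediate if $d>M/8$. Otherwise $\kappa\le T\le N\le M$, and Lemma 3 gives a polynomial $q$ with a set $Y$ of at least $M/8$ wide points.

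Let $I=\{c\in\mathbb Z:|c|\le(s+2)N^2\}$. For $z\in Y$, define
$$g_z(y,c)=\frac{f_{q,z}(A_{y,c})}{\kappa\big(f_{q,z}(Z)-f_{q,z}(\emptyset)\big)}\quad\text{for }c\in I,$$
and put $g_z(y,c)=0$ for $c\notin I$. These functions are rescaled rows of $F$ on a common list of columns, so they span a space of dimension at most $d$. Since $C(q,\emptyset)\subseteq C(q,A_{y,c})\subseteq C(q,Z)$, $\kappa$-monotonicity gives $|g_z|\le1$.

Fix $z=(a,\xi)\in Y$ and $y\in G$, and put $p(v)=g_z(y,a+\xi\cdot y-v)$. For $1\le v\le N^2$, both values $a+\xi\cdot y\mp v$ lie in $I$, and (2) gives $p(v)-p(-v)>\epsilon$. By (6) and $N\ge T$,
$$\sum_v\psi(v)p(v)\ \ge\ \epsilon(1-\gamma/N)-\gamma/N-\gamma/T\ \ge\ \epsilon/2 .$$
Summing over $y$ gives $(\Psi g_z)(z)\ge\epsilon N^s/2$.

*The rank.* The matrix $B=\big((\Psi g_z)(z')\big)_{z,z'\in Y}$ has rank at most $d$ and trace at least $|Y|\epsilon N^s/2$. By (7), its squared Frobenius norm is at most $|Y|\cdot9(2TN)^s\cdot N^s|I|$. Every square matrix satisfies $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\,\|B\|_{\mathrm F}^2$. Therefore
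$$d\ \ge\ \frac{|Y|\,\epsilon^2}{36\,(2T)^s\,|I|}\ =\ \Omega\big(N^s/\kappa^{2s+4}\big).\qquad∎$$

## Proposed Variation: Multi-Scale Embeddings

We now show that, for class worlds of fixed sign-rank, these lower bounds cannot be raised to linear. Fix an ordering of $X$. A *change* of a class $C$ is a pair of consecutive individuals exactly one of which belongs to $C$. The idea is to give an individual a larger logit when it lies in a longer block contained in the class.

**Theorem 4 (Few changes).** *If $X$ can be ordered so that every class has at most $\Delta\ge1$ changes, then*
$$\operatorname{rank}_\subseteq(\mathcal C)\le2\Delta\,(\lceil\log_2n\rceil+1).$$

**Proof.** Identify $X$ with $\{0,\dots,n-1\}$ in this order, and let $h=\lceil\log_2n\rceil$. For $0\le\ell\le h$, group the individuals into *blocks of level $\ell$* according to the index $x_\ell=\lfloor x/2^{h-\ell}\rfloor$. Level 0 has one block, each block has at most two children, and the blocks of level $h$ are singletons.

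Fix a class $C$. Call a block *mixed* if it meets both $C$ and its complement. Call it *active* if it is the root or a child of a mixed block. Each mixed block contains a change, so each level has at most $\Delta$ mixed blocks and at most $2\Delta$ active blocks.

By interpolation, there is a polynomial $P_{\ell,C}$ of degree less than $2\Delta$ whose value at the index of each active block of level $\ell$ is

- $0$ if the block is mixed;
- $|C|$ if the block is contained in $C$;
- $-(n-|C|)$ if the block is disjoint from $C$.

For $\eta>0$, define
$$F(x,C)=\sum_{\ell=0}^h\eta^\ell P_{\ell,C}(x_\ell).$$
Every column lies in the span of the $2\Delta(h+1)$ functions $x\mapsto x_\ell^{\,j}$, where $0\le\ell\le h$ and $0\le j<2\Delta$.

Let $\ell(x,C)$ be the first level at which the block of $x$ is not mixed. The blocks of $x$ are active up to and including this level. So, as $\eta\to0$,
$$F(x,C)=\begin{cases}\eta^{\ell(x,C)}\big(|C|+O(\eta)\big)&\text{if }x\in C,\\[2pt] -\eta^{\ell(x,C)}\big(n-|C|+O(\eta)\big)&\text{if }x\notin C.\end{cases}$$
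Thus $F$ represents $\mathcal C$ for small $\eta$.

Now let $C\subsetneq C'$. There are three cases.

- If $x\in C$, then $\ell(x,C')\le\ell(x,C)$ and $|C'|>|C|$.
- If $x\notin C'$, then $\ell(x,C)\le\ell(x,C')$ and $n-|C|>n-|C'|$.
- If $x\in C'\setminus C$, then $F(x,C)<0<F(x,C')$.

In each case $F(x,C)<F(x,C')$ for small $\eta$. There are finitely many conditions, so one $\eta$ satisfies them all. ∎

To find a good ordering, we use the spanning path theorem of Chazelle and Welzl (1989): for fixed $p\ge2$, any $n$ points of $\mathbb R^p$ can be ordered so that every hyperplane avoiding them separates $O(n^{1-1/p})$ consecutive pairs.

**Theorem 5 (Upper bound).** *Fix $K\ge3$. Every class world with $n$ individuals and sign-rank at most $K$ satisfies*
$$\operatorname{rank}_\subseteq(\mathcal C)=O\big(n^{1-1/(K-1)}\log n\big),$$
*regardless of the number of classes.*

**Proof.** Take a representation $\mathbf u_x\cdot\mathbf v_C$ in $\mathbb R^K$. No $\mathbf u_x$ is zero, so some $\mathbf a$ has $\mathbf a\cdot\mathbf u_x\ne0$ for all $x$. Divide each $\mathbf u_x$ by $|\mathbf a\cdot\mathbf u_x|$. This preserves all signs and places the vectors on the two affine spaces $\mathbf a\cdot\mathbf u=\pm1$, each of dimension $K-1$.

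On each space, a class contains all of the points, contains none of them, or is cut out by a hyperplane that avoids them. Order the points of each space by the spanning path theorem, keeping coincident points together, and concatenate the two orders. Every class then has $O(n^{1-1/(K-1)})$ changes, and Theorem 4 applies. ∎

By Theorem 1, this bound is attained by a SimplE model with non-negative entity embeddings. The guarantee extends to unseen entities if the legal embeddings are taken to be the cone generated by the known ones. The Dushnik–Miller example shows that the coordinatewise constraint of SimplE⁺ cannot attain it.

## Related Work

**Constrained factorization** Demeester, Rocktäschel, and Riedel (2016) combine non-negative embeddings of entity pairs with ordered relation embeddings. Ding et al. (2018) and Fatemi et al. (2019) use related constraints in tensor factorization. Rastogi (2019) describes the general scheme of restricting embeddings to a set and relation differences to its dual cone. When their constraints hold, all these methods produce monotone logit matrices, so Theorem 2 applies to them for any choice of cone.

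**Impossibility without constraints** Fatemi et al. show that unrestricted ComplEx and SimplE cannot enforce a non-trivial subsumption. Gutiérrez-Basulto and Schockaert (2018) prove related limitations for bilinear models. These arguments quantify over all entity vectors and are avoided by restricting the legal embeddings. Our lower bounds involve only the entities of a finite KG, so no such restriction avoids them.

**Dimension bounds from sign-rank** Trouillon et al. (2017) bound the size of ComplEx in terms of sign-rank. Badreddine, van Krieken, and Serafini (2026) give lower bounds for linear decoders, by sign-rank when signs or rankings are prescribed and by rank when the scores must be two-valued. Gokhale et al. (2026) bound the dimension needed to represent reachability in a hierarchy by the signs of inner products. A sign-rank lower bound gives at most $K$ on our worlds, and monotonicity prescribes no score values. We know of no published unbounded separation between $\operatorname{rank}_\pm$ and $\operatorname{rank}_\subseteq$.

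**Order-preserving factorization** The *monotone rank* studied by Lienkaemper (2023) is a different parameter. It prescribes the entire order of the entries in each column of a given matrix. Here the only prescribed comparisons are those that follow from inclusions between classes.

**Non-linear output layers** Giunchiglia and Lukasiewicz (2020) obtain coherent hierarchical predictions by taking a maximum over subclasses. Such layers are outside the scope of our bounds. Applying that maximum to (1) gives a monotone representing matrix, so Theorem 2 shows that this layer can save a factor of $n^{1-\varepsilon}$ in embedding size.

**Sources of the techniques** Using a strictly convex quadratic to isolate one lattice point goes back to Behrend (1946). Theorem 3 exploits the fact that matrices of constant sign-rank can lack large-margin representations. Hatami, Hosseini, and Lovett (2020) proved a polynomial gap of this kind for integer halfspaces, also by Fourier analysis. Bounding sign-rank by the number of changes is due to Alon, Frankl, and Rödl (1985), and Alon, Moran, and Yehudayoff (2016) combined that bound with spanning paths. Theorems 4 and 5 follow their plan, adding the multi-scale weights that make the matrix monotone. The main new step is Lemma 3, which derives a margin from inclusions.

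## Conclusion and Future Work

We studied the size that a linear embedding needs in order to keep its probabilities consistent with all subclass inclusions. For fixed $K\ge4$ and class worlds of sign-rank at most $K$, the worst-case exponent of $n$ lies between
$$1-\frac2{K-1}\qquad\text{and}\qquad 1-\frac1{K-1}.$$
The coordinatewise constraint of SimplE⁺ can require size linear in $n$ on these worlds. In the worst case, a better linear mechanism can save a factor of $n^{\Theta(1/K)}$ and no more.

Three questions remain open. The first is the exact exponent. The second concerns simpler taxonomies: our examples use multiple inheritance and, in general, many more classes than individuals, and we do not know whether a similar gap occurs for trees or with $O(n)$ classes. The third concerns the weaker requirement that only the thresholded predictions obey the taxonomy on a convex set of legal embeddings. Our lower bounds do not cover that requirement in general.
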